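\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,paralist,xspace}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumptions}[theorem]{Assumptions}

\newcommand{\TT}{\mathcal T}
\newcommand{\LTLf}{LTL$_f$\xspace}
\newcommand{\LTLfMT}{LTL$_f^{MT}$\xspace}
\newcommand{\GN}{GN-LTL$_f$\xspace}
\newcommand{\PS}{\text{\textsc{ps}}}
\newcommand{\PV}{\text{\textsc{pv}}}
\newcommand{\CS}{\text{\textsc{cs}}}
\newcommand{\CV}{\text{\textsc{cv}}}
\newcommand{\X}{\mathsf X}
\newcommand{\wX}{\mathsf X_w}
\newcommand{\G}{\mathsf G}
\newcommand{\F}{\mathsf F}
\newcommand{\prev}[1]{{\lhd}#1}
\newcommand{\m}[1]{\mathsf{#1}}
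\newcommand{\price}{\mathit{price}}
\newcommand{\con}{\mathit{con}}
\newcommand{\cheaper}{\mathit{cheaper}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\nxt}{\mathit{succ}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\phi}{\varphi}

\title{Anticipatory Monitoring of Data-aware Temporal Properties\\ with Quantifiers and Guarded Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anticipatory monitor reports whether a temporal property holds on the trace seen so far, and whether an extension of the trace can change this. For \LTLf modulo theories, where an extension may also enlarge the underlying database, Gianola, Montali and Winkler gave a monitor for quantifier-free properties that is correct whenever it halts. We extend their theorem to nested existential and universal quantifiers over a database with acyclic foreign keys, whose attributes take values in any theory that they admit. Inside a quantifier, negation must be guarded, and the unguarded data constraint must be \emph{narrow}: its induced matchings must have bounded size. One linear inequality with any number of disequalities is an example. The observed database is finite, but its extensions need not be.

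Our monitor always halts for locally finite theories over a finite signature, and for order constraints over the rationals. In the latter case, given the bound on matchings, the problem is \textsc{2ExpTime}-complete; for a fixed property, recognizing a non-permanent verdict is in NP and can be NP-complete. In both cases narrowness is the exact limit: for a class of constraints closed under adding disequalities, monitoring is solvable if and only if all its members are narrow.
\end{abstract}

\section{Introduction}

When the internals of a system are hidden, as is common for autonomous agents and business processes, one can still check its executions against a temporal specification while they unfold. An \emph{anticipatory} monitor says whether the property holds now, and also whether this can still change~\cite{BLS10}. For systems that handle structured data, a natural specification language is \LTLf modulo theories, or \LTLfMT~\cite{GGG22}, which replaces the propositions of \LTLf~\cite{DV13} by first-order formulas.

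Gianola, Montali and Winkler~\cite{GMW26} introduced anticipatory monitoring for this logic. In their semantics a trace carries a first-order model, such as a database. An extension of the trace may both append instants and embed the model into a larger one. Their main theorem says that a procedure based on backward regression returns the right verdict whenever it halts. It assumes that the theory has a model completion or quantifier elimination, and that the property is quantifier-free. They describe the last restriction as essential to their use of model completions. It confines a property to those records that can be reached from the monitored variables and the constants.

\begin{example}\label{ex:ticket}
We use the ticket market of~\cite{GMW26}. Each ticket $x$ has a concert $\con(x)$ and a rational price $\price(x)$, and the variable $b$ holds the ticket that an agent has bookmarked. To say that $b$ is a best offer \emph{on the market}, we need the formula
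\[
\cheaper(x) := \exists y\,z.\ \con(x)=z \wedge \con(y)=z \wedge \price(y)<\price(x).
\]
The following property requires that the agent stays with one concert, and at some point holds a best offer that is not below the face value of $50$:
\[
\psi := \wX\G\big(\con(b)=\con(\prev b)\big) \wedge \F\big(\neg\cheaper(b)\wedge \price(b)\geq 50\big).
\]
Here $\prev b$ is the previous value of $b$. If the database contains a ticket of price $40$ for the agent's concert, then $\psi$ is permanently violated, even if $b$ never pointed to that ticket.
\end{example}

Quantifiers bring a new difficulty, because an extension can change the truth of formulas at \emph{past} instants.

\begin{example}\label{ex:past}
Suppose instead that the agent has stayed with its concert and now holds the cheapest ticket, of price $60$. Then $\psi$ holds. If a ticket of price $55$ enters the market, however, $\neg\cheaper(b)$ becomes false at all instants seen so far. So the monitor cannot continue from the automaton state that it has already reached. Nor can it eliminate the quantifiers in the model completion. There $\cheaper(x)$ is equivalent to $\top$, so $\psi$ would wrongly be reported as permanently violated.
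\end{example}

We show how to monitor such properties. Our fragment of \LTLfMT, called \GN, quantifies over the records of a database with acyclic foreign keys. Within quantifiers, negation must be guarded and unguarded data constraints must be narrow. Our contributions are as follows.
\begin{inparaenum}[(1)]
\item We give a monitor for \GN and traces with a finite database, and prove it correct whenever it halts (Thm.~\ref{thm:main}). The data theory is subject only to the assumptions of~\cite{GMW26}, whose setting is the case without quantified sorts. The database may carry integrity constraints, so the overall theory need not have a model completion.
\item We prove termination for locally finite data theories over a finite signature, and for monotonicity constraints over the rationals (Cor.~\ref{cor:solvable}).
\item For monotonicity constraints with a given bound on matchings, we determine the complexity, both in general and for a fixed property (Thm.~\ref{thm:complexity}).
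\item In both settings, we show that the narrow constraints form the largest solvable class that is closed under adding disequalities (Thm.~\ref{thm:frontier}).
\end{inparaenum}

\paragraph{Related work.}
The closest work is~\cite{GMW26}. From it we take the semantics and the use of regression with quantifier elimination in a model completion. That paper builds on monitors for \LTLf with arithmetic~\cite{FMPW23}, for which a progression-based method with further solvable classes has since appeared~\cite{WKMM26}. All three treat quantifier-free properties. Monitors for quantified temporal logics such as~\cite{BKMZ15,HPU20} do not anticipate, and the decidable fragments of~\cite{GGGW23} concern satisfiability. Assembling a database along a run by amalgamation is due to Boja\'nczyk, Segoufin and Toru\'nczyk~\cite{BST13}.

Our syntax follows the normal form of the guarded negation fragment~\cite{BCS15}, and tree-shaped models and type elimination are standard for guarded logics~\cite{Gra99}. Recording partial matches of a query to make gluing safe is also a known device, see e.g.~\cite{HN15}. Description logics with concrete domains~\cite{LM07,DG26} compare the data values of nearby objects. Amarilli et al.~\cite{ABBV16} add linear orders to guarded negation. They obtain decidability when negatively occurring comparisons are covered by a guard, and undecidability without this condition. The comparison in Ex.~\ref{ex:ticket} is not covered. There is no conflict, since they order the records themselves, whereas we compare attribute values that distinct records may share.

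To handle uncovered constraints we summarize the data of all partial matches by boundedly many representatives. For an order these are extrema, as in the automata of Toru\'nczyk and Zeume~\cite{TZ20}. For disequalities they are representative sets in the sense of Monien~\cite{Mon85}. The combinatorial condition behind both has been studied as finite breadth~\cite{ADHMS16} and as bounded co-matching index~\cite{FPST19}. What we add is its use for monitoring over an arbitrary data theory, and the proof that it characterizes solvability.

\section{Preliminaries}

\paragraph{Data theory.}
We fix a many-sorted signature $\Sigma_0$, whose sorts are the \emph{data sorts}, and a $\Sigma_0$-theory $\TT_0$.

\begin{assumptions}\label{ass}
(a) $\TT_0$-satisfiability of existential formulas is decidable.
(b) There is a $\Sigma_0$-theory $\TT^*\supseteq\TT_0$ with effective quantifier elimination (QE) such that every model of $\TT_0$ embeds into a model of $\TT^*$.
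\end{assumptions}

The procedure of~\cite{GMW26} needs these assumptions too; there $\TT^*$ is either the model completion of $\TT_0$ or $\TT_0$ itself. The two theories have the same satisfiable quantifier-free formulas, so $\TT^*$-equivalence is decidable. An example is linear rational arithmetic (LRA).

\paragraph{Databases.}
A \emph{DB schema} adds to $\Sigma_0$ finitely many \emph{DB sorts} and finitely many symbols of four kinds: relations over DB sorts, constants of DB sorts, unary functions between DB sorts (foreign keys), and \emph{attributes}, which are unary functions from a DB sort to a data sort. Thus data sorts occur only as codomains, as in the tame combinations of~\cite{CGGMR22}. We require the schema to be \emph{acyclic}: the graph on DB sorts with an edge for each foreign key has no directed cycle. There is no such condition on $\Sigma_0$.

A \emph{model} $M$ consists of a data part $M_0\models\TT_0$, a DB part $M_{db}$ with nonempty sorts, and the attribute maps. It must also satisfy a given finite set $\Gamma$ of \emph{integrity constraints}, whose form is fixed in Def.~\ref{def:logic}. An \emph{embedding} is a map that preserves all literals.

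\paragraph{Properties and traces.}
Let $V$ be a finite set of variables and $V^\lhd=\{\prev v\mid v\in V\}$. A \emph{property} is built from first-order formulas with free variables in $V\cup V^\lhd$, using Boolean connectives and the \LTLf operators $\X$, $\wX$, $\mathsf U$, $\mathsf R$, $\F$, $\G$. As in~\cite{GMW26} we assume \emph{safe lookback}, which we take to mean that $\lhd$ occurs only in the scope of $\X$ or $\wX$. A \emph{trace} $\tau=(M,\langle\alpha_0,\dots,\alpha_{n-1}\rangle)$ consists of a model and $n\geq1$ assignments of $V$ into it. At instant $i$, first-order formulas are evaluated in $M$ with $v\mapsto\alpha_i(v)$ and $\prev v\mapsto\alpha_{i-1}(v)$. The temporal operators have their usual finite-trace meaning, and $\tau\models\psi$ means that $\psi$ holds at instant $0$. We put $\alpha_{-1}:=\alpha_0$, which by safe lookback does not affect satisfaction.

We may assume that all variables in $V$ have DB sorts. Indeed, the data variables can be replaced by attributes of a single variable of a new DB sort, which is never quantified and receives one element per instant. We continue to write data variables as abbreviations.

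\paragraph{Monitoring.}
An \emph{extension} of $\tau$ is a trace $(N,\langle\mu\circ\alpha_0,\dots,\mu\circ\alpha_{n-1},\alpha_n,\dots,\alpha_{n'-1}\rangle)$, where $\mu\colon M\to N$ is an embedding of models and $n'\geq n$.

\begin{definition}[\cite{BLS10,GMW26}]
If $\tau\models\psi$, the \emph{monitoring state} of $\psi$ after $\tau$ is $\CS$ (currently satisfied) if some extension violates $\psi$, and $\PS$ (permanently satisfied) otherwise. If $\tau\not\models\psi$, it is $\CV$ (currently violated) if some extension satisfies $\psi$, and $\PV$ (permanently violated) otherwise.
\end{definition}

An input trace has a finite DB part. Its data part may be infinite; we only need to evaluate quantifier-free $\Sigma_0$-formulas on the attribute values. As in~\cite{GMW26}, no finiteness is required of the models of extensions. Monitoring is \emph{solvable} for a class of properties if an algorithm computes the monitoring state from the schema, $\Gamma$, a property in the class, and an input trace.

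\section{Quantified Properties and Their Automata}

We first describe the data constraints that may connect unrelated records. A \emph{split} of a quantifier-free $\Sigma_0$-formula $\rho$ is a partition of its variables into two possibly empty tuples $\bar u$ and $\bar v$.

\begin{definition}
A \emph{matching} of size $m$ for a split $(\bar u;\bar v)$ consists of tuples $\bar d_1,\bar e_1,\dots,\bar d_m,\bar e_m$ in a model of $\TT_0$ such that $\rho(\bar d_i,\bar e_j)$ holds iff $i=j$. For $k\geq1$, the formula $\rho$ is \emph{$k$-narrow} if no split has a matching of size $k+1$. It is \emph{narrow} if it is $k$-narrow for some $k$.
\end{definition}

Being $k$-narrow is decidable by Assumptions~\ref{ass}(a), so for a narrow formula a suitable $k$ can be computed. Over the rationals $u<v$ is narrow, while $u=v$ and $u_1<v_1\wedge u_2<v_2$ are not. Given a split and a set $S$ of $\bar u$-tuples in a model, the \emph{cover} of $S$ is
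\[
\cov(S)=\{\bar e\mid \rho(\bar d,\bar e)\text{ holds for some }\bar d\in S\}.
\]
The next lemma, like all results stated without proof, is proved in the appendix.

\begin{lemma}\label{lem:narrow}
\begin{inparaenum}[(1)]
\item In LRA, a conjunction of at most one linear inequality and $d$ linear disequalities is $2^d$-narrow.
\item If $\rho$ is narrow, so is $\rho\wedge u\neq u'$, for any variables $u,u'$ of the same sort.
\item If $\rho$ is $k$-narrow, then for every split, every finite nonempty set of $\bar u$-tuples in a model of $\TT_0$ has a nonempty subset of size at most $k$ with the same cover.
\end{inparaenum}
\end{lemma}

A \emph{guard} is an atom $R(\bar x)$, $x=y$, $f(x)=y$ or $x=c$ over DB variables, where $R$ is a DB relation, $f$ a foreign key and $c$ a DB constant.

\begin{definition}\label{def:logic}
Local formulas and queries are defined by simultaneous induction.
\begin{compactitem}
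\item A formula is \emph{local} over a set $Z$ of DB variables if it is a Boolean combination of atoms and of formulas $q(\bar t)$ with $q$ a query, where the atoms and the terms $\bar t$ use only variables from $Z$.
\item A \emph{query} is a formula
\[
q(\bar x)=\exists\bar y.\ (\gamma_1\wedge\phi_1)\wedge\dots\wedge(\gamma_m\wedge\phi_m)\wedge\rho\big(a_1(z_1),\dots,a_l(z_l)\big).
\]
Here $\bar x\bar y$ lists the variables of the guards $\gamma_1,\dots,\gamma_m$, each $\phi_j$ is local over the variables of $\gamma_j$, the \emph{constraint} $\rho(u_1,\dots,u_l)$ is narrow, the $a_i$ are attributes, and the $z_i$ are among $\bar x\bar y$.
\end{compactitem}
A \emph{\GN property} is a property whose first-order formulas are local over $V\cup V^\lhd$. Integrity constraints are local formulas over $\emptyset$.
\end{definition}

The guard $x=x$ is always available, and data atoms inside the $\phi_j$ are unrestricted. Universal quantifiers are expressed by negated queries. The property of Ex.~\ref{ex:ticket} is in \GN, and so is every quantifier-free property. Up to equivalence, local formulas include all Boolean combinations of guarded negation formulas over the DB relations, by the normal form of~\cite{BCS15}. A sample integrity constraint is $\neg\exists x\,y\,z.\,R(x,y)\wedge R(y,z)$. Its models $\{R(x,y)\}$ and $\{R(y,z)\}$ cannot be amalgamated over $y$, so it has no model completion.

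For a \GN property $\psi$, let $\Phi$ be the set of local formulas from which it is built. Reading these as propositions, we obtain a deterministic automaton $\mathcal A_\psi$ over the alphabet $2^\Phi$, with transition function $\delta$ and at most doubly exponentially many states~\cite{DV13}. The \emph{word} of a trace has as its $i$-th letter the set of those $\phi\in\Phi$ that hold at instant $i$. A trace satisfies $\psi$ iff $\mathcal A_\psi$ accepts its word. By Ex.~\ref{ex:past}, the word of $\tau$ need not be a prefix of the word of an extension.

\section{Monitoring Technique}

Fix $\psi$ and $\Gamma$. From now on, queries are those that occur in $\psi$ or $\Gamma$ at any depth, and $k$ is such that all their constraints are $k$-narrow. The plan is to label the observed database with a summary of its unknown extension. We then check that the summary can be realized by gluing small labelled databases into a tree.

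\paragraph{Labellings.}
Let $D\models\TT^*$. A \emph{database over $D$} is a structure $B$ for the DB symbols, possibly with empty sorts, whose attributes take values in $D$. A \emph{subdatabase} is induced by a subset that contains the constants and is closed under foreign keys. The least one that contains $\bar b$ is written $\langle\bar b\rangle$.

The \emph{items} of a query are its $m$ \emph{tests} $\gamma_j\wedge\phi_j$ and its $l$ \emph{readings} $a_i(z_i)$, distinguished by their indices. For a set $I$ of items, let $\var(I)$ be the set of their free variables. The set $I$ splits $\rho$ into the variables $\bar u_I$ whose readings are in $I$ and the remaining ones. We write $\cov_I$ for covers under this split. For a map $H$ defined at least on $\var(I)$, let $\val_I(H)$ be the $\bar u_I$-tuple of the values $a_i(H(z_i))$. If $I$ is the disjoint union of $I_1$ and $I_2$, then replacing one component at a time shows that
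\begin{equation}\label{eq:exchange}
\cov_{I_j}(S_j)\subseteq\cov_{I_j}(S_j')\text{ for }j=1,2
\quad\Longrightarrow\quad
\cov_I(S_1\times S_2)\subseteq\cov_I(S_1'\times S_2').
\end{equation}
A \emph{piece} of a query $q$ over $B$ is a pair $(I,h)$, where $I$ is a set of items of $q$ and $h$ is a partial map from $\var(I)$ to $B$. All maps respect sorts, and pieces of different queries are distinct.

\begin{definition}
A \emph{labelling} of $B$ assigns a truth value to $q(\bar b)$ for every query $q$ and tuple $\bar b$ in $B$. It also assigns to every piece $(I,h)$ a list $L(I,h)$ of $\bar u_I$-tuples in $D$, of length $0$ or $k$.
\end{definition}

Intuitively, $L(I,h)$ represents the data of all ways to satisfy $I$ in the extension, with some variables fixed by $h$. A subdatabase inherits the labels whose tuples $\bar b$ or maps $h$ lie in it. For a local formula $\phi$ and an assignment $h$ into $B$, we write $B\Vdash\phi[h]$ if $\phi$ is true when its atoms are evaluated in $B$ and $D$, and its queries by their labels. This does not depend on the lists.

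\begin{definition}
A labelled database $B$ is \emph{coherent} if the following hold for every query $q(\bar x)$ and each of its pieces $(I,h)$.
\begin{compactenum}[(C1)]
\item If $h$ is total and $B\Vdash\theta[h]$ for all tests $\theta\in I$, then $\cov_I(\{\val_I(h)\})\subseteq\cov_I(L(I,h))$.
\item If $h'\subseteq h$, then $\cov_I(L(I,h))\subseteq\cov_I(L(I,h'))$.
\item If $I$ is the disjoint union of $I_1$ and $I_2$, and $\var(I_1)\cap\var(I_2)\subseteq\dom h$, then
$\cov_I\big(L(I_1,h_1)\times L(I_2,h_2)\big)\subseteq\cov_I(L(I,h))$, where $h_j$ is the restriction of $h$ to $\var(I_j)$.
\item If $I$ contains all items of $q$, $h$ is $\bar x\mapsto\bar b$, and some entry of $L(I,h)$ satisfies $\rho$, then $q(\bar b)$ is labelled true.
\end{compactenum}
A \emph{witness} for $q(\bar b)$ in $B$ is a map $H$ from $\bar x\bar y$ to $B$ such that $H(\bar x)=\bar b$, $B\Vdash\theta[H]$ for all tests $\theta$ of $q$, and the values of the readings under $H$ satisfy $\rho$.
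\end{definition}

The first of two key lemmas says that every model has a coherent summary. This is where narrowness is used. The data part may have to grow, since for instance an infinite set of prices need not have a least element.

\begin{lemma}\label{lem:label}
For every model $N$ there are a model $D\models\TT^*$ extending $N_0$ and a coherent labelling of $N_{db}$ over $D$ in which $q(\bar b)$ is labelled true iff $N\models q(\bar b)$.
\end{lemma}

For the converse, a \emph{tree of databases} has a labelled database $B_\nu$ over a common $D$ at each node $\nu$ of a possibly infinite tree. We require that the nodes containing any given element form a connected set. We also require that the databases at adjacent nodes intersect in a common subdatabase, which inherits the same labels from both.

\begin{lemma}\label{lem:glue}
In a tree of coherent databases, suppose that each $q(\bar b)$ labelled true at some node has a witness at some node. Let $N$ be the union of the $B_\nu$, with data part $D$. Then each $B_\nu$ is a subdatabase of $N$. Moreover, for every local formula $\phi$ and assignment $h$ into $B_\nu$, we have $N\models\phi[h]$ iff $B_\nu\Vdash\phi[h]$.
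\end{lemma}

\paragraph{Symbolic representation.}
A \emph{shape} $s$ is a finite labelled database in which every attribute value and every component of a list entry is replaced by its own variable. Let $\bar\xi_s$ be these variables. Substituting values $\bar d$ from $D$ gives a labelled database $s[\bar d]$. Let $w$ be the maximum of $2|V|$ and the lengths of the tuples $\bar x\bar y$ of all queries. A shape is \emph{small} if it is generated by at most $w$ elements. By acyclicity there are finitely many small shapes up to isomorphism, and we fix a set $\mathcal S$ of representatives.

The following statements are expressed by first-order $\Sigma_0$-formulas in the variables of the shapes involved. When two shapes occur, the second uses a fresh copy of its variables.
\begin{compactitem}
\item $\m{Coh}_s$: the database $s[\bar\xi_s]$ is coherent.
\item $\m{Wit}_{s,q,H}$: the map $H$ is a witness for $q(H(\bar x))$ in $s[\bar\xi_s]$.
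\item $\m{Let}_\sigma(s,\alpha^-,\alpha^+)$: the letter $\sigma$ consists of those $\phi\in\Phi$ with $s[\bar\xi_s]\Vdash\phi$, when $V^\lhd$ is interpreted by $\alpha^-$ and $V$ by $\alpha^+$.
\item $\m{Link}(s,\bar b;s',\bar b')$: the map $\bar b\mapsto\bar b'$ extends to an isomorphism from $\langle\bar b\rangle$ to $\langle\bar b'\rangle$ that preserves attributes and inherited labels. This is either $\bot$ or a conjunction of equalities. Assignments are read as tuples here.
\end{compactitem}

We compute two fixpoints. The first finds the small databases whose positive labels can be supported by witnesses, recursively. For a family $E=(E_{s'})_{s'\in\mathcal S}$ of formulas and any shape $s$, let
\[
\m{Sup}(E)_s := \m{Coh}_s\wedge\bigwedge_{q(\bar b)\text{ true in }s}\ \bigvee_{s',H}\exists\bar\xi_{s'}.\ E_{s'}\wedge\m{Link}(s,\bar b;s',H(\bar x))\wedge\m{Wit}_{s',q,H},
\]
where $s'\in\mathcal S$ and $H$ maps the variables $\bar x\bar y$ of $q$ into $s'$. Put $E^0_s=\top$ and $E^{j+1}_s=\m{Sup}(E^j)_s$ for $s\in\mathcal S$. If $E^{j+1}$ and $E^j$ are componentwise $\TT^*$-equivalent, we stop and set $\m{Good}:=E^j$.

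The second fixpoint is a regression from a set $P$ of automaton states, and plays the role of the coreachability graphs of~\cite{GMW26}. Let $R$ be a family of formulas $R_{p,s,\alpha}(\bar\xi_s)$, indexed by states $p$, shapes $s\in\mathcal S$ and assignments $\alpha$ of $V$ into $s$. For any shape $s$, let
\begin{align*}
\m{Back}_P(R)_{p,s,\alpha} := [p\in P]\vee\bigvee_{s',\alpha^-,\alpha^+,\sigma}\exists\bar\xi_{s'}.\ &\m{Good}_{s'}\wedge\m{Link}(s,\alpha;s',\alpha^-)\\[-1ex]
&\wedge\m{Let}_\sigma(s',\alpha^-,\alpha^+)\wedge R_{\delta(p,\sigma),s',\alpha^+}.
\end{align*}
Here $[p\in P]$ is $\top$ or $\bot$, $s'\in\mathcal S$, the assignments $\alpha^\pm$ map $V$ into $s'$, and $\sigma\subseteq\Phi$. We iterate from $R^0=\bot$ by $R^{j+1}=\m{Back}_P(R^j)$, and call the result $\m{Reach}_P$ if the iteration stabilizes in the same sense. Both operators are monotone, so the $E^j$ decrease and the $R^j$ increase.

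Now let $\tau=(M,\langle\alpha_0,\dots,\alpha_{n-1}\rangle)$. Consider a shape $s$ with underlying structure $M_{db}$. Its truth values, together with the attribute values of $M$, determine the relation $\Vdash$. We call $s$ a \emph{root} if all of $\Gamma$ holds under $\Vdash$. Evaluating $\Phi$ by $\Vdash$ along $\alpha_0,\dots,\alpha_{n-1}$ gives a word, which leads $\mathcal A_\psi$ to a state $p_s$. With $\bar\lambda_s$ denoting the list variables of $s$, put
\begin{equation}\label{eq:ext}
\m{Ext}_P:=\bigvee_{\text{roots }s}\exists\bar\lambda_s.\ \m{Sup}(\m{Good})_s\wedge\m{Back}_P(\m{Reach}_P)_{p_s,s,\alpha_{n-1}}.
\end{equation}
The free variables of this formula are shared by all roots and stand for the attribute values of $M$. The monitor is as follows.

\medskip
\begin{algorithmic}[1]
\Procedure{qmonitor}{$\psi,\tau$}
\State build $\mathcal A_\psi$, and decide $\tau\models\psi$ by evaluating all queries in the finite $M_{db}$
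\State $P\gets$ the rejecting states if $\tau\models\psi$, and the accepting states otherwise
\State compute $\m{Good}$ and $\m{Reach}_P$
\State $\chi\gets$ a quantifier-free formula that is $\TT^*$-equivalent to $\m{Ext}_P$
\If{the attribute values of $M$ satisfy $\chi$ in $M_0$}
\State \textbf{return} $\CS$ \textbf{if} $\tau\models\psi$ \textbf{else} $\CV$
\EndIf
\State \textbf{return} $\PS$ \textbf{if} $\tau\models\psi$ \textbf{else} $\PV$
\EndProcedure
\end{algorithmic}
\medskip

Only Line 4 can fail to terminate. Apart from the choice between the two sets $P$, it does not depend on the trace.

\paragraph{Correctness.}
The two key lemmas give the two directions of the following statement.

\begin{lemma}\label{lem:ext}
If both iterations stabilize, then the attribute values of $M$ satisfy $\chi$ iff $\tau$ has an extension whose word leads $\mathcal A_\psi$ into $P$.
\end{lemma}
\begin{proof}
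($\Longrightarrow$) Choose $D\models\TT^*$ extending $M_0$. As $\chi$ is quantifier-free, it holds in $D$, and hence so does $\m{Ext}_P$. Choose a root $s$ and list values that satisfy a disjunct of~\eqref{eq:ext}. They give a labelling of $M_{db}$, from which we grow a tree of databases. Whenever a $\m{Link}$ formula holds between a database in the tree and a new one, we can attach the new one as a child: we identify the linked subdatabases and take all its other elements fresh. This preserves both conditions on trees.

We have $\m{Reach}_P=R^j$ for some $j$. Unfolding $\m{Back}_P$ therefore yields a finite, possibly empty, path of $\m{Good}$ databases attached to the root. Each comes with assignments $\alpha^-,\alpha^+$ and a letter $\sigma$, and its $\alpha^-$ is identified with the preceding assignment. The letters lead from $p_s$ into $P$.

Every database attached so far satisfies $\m{Sup}(\m{Good})$. For the root this is part of~\eqref{eq:ext}, and for the others it holds by stabilization. So each is coherent, and for each of its true labels $q(\bar b)$ we can attach a $\m{Good}$ child that contains a witness. We repeat this with the new children, for countably many rounds.

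Lem.~\ref{lem:glue} applies to the resulting tree. Its union $N$ contains $M$ as a substructure, and satisfies $\Gamma$ because $s$ is a root. Appending the assignments $\alpha^+$ along the path gives an extension of $\tau$ with model $N$. By Lem.~\ref{lem:glue}, its word is the word determined by $s$ followed by the letters of the path, so it leads into $P$.

($\Longleftarrow$) Let $(N,\langle\alpha_0,\dots,\alpha_{n'-1}\rangle)$ be such an extension, where we may assume $M\subseteq N$. Take $D$ and a labelling of $N_{db}$ from Lem.~\ref{lem:label}. Every finite subdatabase inherits a coherent labelling in which $\Vdash$ agrees with truth in $N$, and so is of the form $s[\bar d]$. Any two such subdatabases satisfy $\m{Link}$ at every tuple that they share.

By induction on $j$, every small subdatabase satisfies $E^j$, and every finite subdatabase satisfies $\m{Sup}(E^j)$. The first claim is trivial for $j=0$, and for $j+1$ it follows from the second for $j$. To derive the second from the first, let $q(\bar b)$ be labelled true. Then it has a witness $H$ in $N$, and the small subdatabase $\langle H(\bar x\bar y)\rangle$ provides the required disjunct. In particular, small subdatabases are $\m{Good}$, and $M_{db}$ satisfies $\m{Sup}(\m{Good})$.

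Let $p_i$ be the state reached after instant $i$ of the extension. We claim, for $n-1\leq i<n'$, that every finite subdatabase containing $\alpha_i(V)$ satisfies $\m{Back}_P(\m{Reach}_P)$ at $p_i$ and $\alpha_i$. For $i=n'-1$ this holds because $p_i\in P$. For smaller $i$, use the small subdatabase $\langle\alpha_i(V),\alpha_{i+1}(V)\rangle$ and the letter at instant $i+1$. By downward induction and stabilization, this subdatabase satisfies $\m{Reach}_P$ at $p_{i+1}$ and $\alpha_{i+1}$, which proves the claim.

The shape $s$ that $M_{db}$ inherits is a root, since $N\models\Gamma$, and $p_s=p_{n-1}$. Thus $\m{Ext}_P$, and hence $\chi$, holds in $D$. Being quantifier-free, $\chi$ also holds in $M_0$.
\end{proof}

By the choice of $P$, an extension leads into $P$ exactly if it disagrees with $\tau$ on $\psi$. This proves our main theorem.

\begin{theorem}\label{thm:main}
Let $\TT_0$ satisfy Assumptions~\ref{ass}, let $\psi$ be a \GN property over an acyclic DB schema with integrity constraints $\Gamma$, and let $\tau$ be a trace with a finite DB part. If \textsc{qmonitor}$(\psi,\tau)$ halts, it returns the monitoring state of $\psi$ after $\tau$.
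\end{theorem}

To recover the setting of the main theorem of~\cite{GMW26}, take their whole theory as $\TT_0$, and let the only DB sort be the auxiliary one for data variables. Then $\m{Good}$ is $\top$, and only the regression remains.

The proof also covers two variants of the semantics. If extensions must add at least one instant, omit the disjunct $[p\in P]$ from the outermost $\m{Back}_P$ in~\eqref{eq:ext}. If $\TT^*=\TT_0$, we can take $D=M_0$ in the first direction. So over LRA, requiring extensions to keep the standard rationals does not change the verdict.

\section{Solvability Criteria}

We now give conditions under which \textsc{qmonitor} halts, and show that narrowness cannot be relaxed. The \emph{data atoms} of $\psi$ and $\Gamma$ are their $\Sigma_0$-atoms, including those in constraints, with attribute terms replaced by variables.

\paragraph{I. Finitely many data formulas.}
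Let $\mathcal C$ be a set of quantifier-free $\Sigma_0$-formulas that contains the equalities between variables. Suppose that it is closed under Boolean operations, under substitution of variables for variables, and, up to $\TT^*$-equivalence, under quantification. We call $\mathcal C$ \emph{finitary} if in addition it has finitely many inequivalent members over each finite set of variables.

\begin{theorem}\label{thm:finitary}
If the data atoms of a \GN property $\psi$ and of $\Gamma$ lie in a finitary set, then \textsc{qmonitor} halts on $\psi$ and every input trace.
\end{theorem}
\begin{proof}
Each component of $E^j$ and $R^j$ is built by connectives and quantifiers from equalities and renamed data atoms. So it is equivalent to a member of the finitary set over the fixed variables $\bar\xi_s$. There are finitely many components, and both sequences are monotone. Hence both stabilize.
\end{proof}

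A theory is \emph{locally finite} if, over each finite set of variables, it has finitely many terms up to provable equality. For a finite signature, the set of all quantifier-free formulas is then finitary. A \emph{monotonicity constraint} (MC) compares two rational variables or numerals by $=$, $\neq$, $<$ or $\leq$. The Boolean combinations of MCs over finitely many numerals are finitary, by QE for dense orders.

\begin{corollary}\label{cor:solvable}
Monitoring of \GN properties is solvable in each of the following settings:
\begin{inparaenum}[(i)]
\item $\TT_0$ satisfies Assumptions~\ref{ass} and is locally finite over a finite signature;
\item $\TT_0$ is LRA and all data atoms are MCs.
\end{inparaenum}
\end{corollary}

Setting (i) includes databases without attributes, and setting (ii) includes Ex.~\ref{ex:ticket}. Thus the criteria of~\cite{GMW26} for acyclic signatures, monotonicity constraints and local finiteness carry over to quantified properties.

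\paragraph{II. Complexity for monotonicity constraints.}
Here traces have rational attribute values, and the input includes, in binary, a number $k$ such that all constraints are $k$-narrow. For the constraints of Lem.~\ref{lem:narrow}(1), this adds only linearly many bits.

\begin{theorem}\label{thm:complexity}
In setting (ii), with $k$ given in binary, the monitoring state of a \GN property is computable in doubly exponential time, and deciding whether it is $\CV$ is \textsc{2ExpTime}-complete. For a fixed schema, $\Gamma$ and $\psi$, this question is in NP, and for some such choice it is NP-complete. The same holds for $\CS$.
\end{theorem}

For a fixed quantifier-free MC property, the monitor of~\cite{GMW26} only has to run an automaton and evaluate a precomputed formula. Unless $\mathrm P=\mathrm{NP}$, no monitor of that kind exists for quantified properties.

\paragraph{III. Narrowness is necessary.}
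For a set $\Omega$ of quantifier-free $\Sigma_0$-formulas, define $\Omega$-properties and their integrity constraints as in Def.~\ref{def:logic}, but with the constraints $\rho$ taken from $\Omega$. Call $\Omega$ \emph{closed under disequalities} if $\rho\in\Omega$ implies $(\rho\wedge u\neq u')\in\Omega$ for all variables $u,u'$ of the same sort.

\begin{theorem}\label{thm:frontier}
In either setting of Cor.~\ref{cor:solvable}, let $\Omega$ be closed under disequalities, and in setting (ii) let its members be built from MCs. Then monitoring of $\Omega$-properties is solvable iff every member of $\Omega$ is narrow.
\end{theorem}

By Lem.~\ref{lem:narrow}(2), the narrow formulas are themselves closed under disequalities, so they form the largest such solvable class. The idea of the lower bound is that $\rho$ behaves like equality on a matching. Together with one disequality it then expresses a key constraint, and key constraints allow a trace to count.

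\section{Conclusions}

We have extended anticipatory monitoring of \LTLfMT to guarded negation quantification over acyclic databases, with narrow data constraints. For locally finite theories over a finite signature and for monotonicity constraints, the monitor always halts, and among classes closed under disequalities no further constraints can be admitted. Some questions remain. Our extensions may be infinite, and requiring finite ones changes the verdicts: the sentence ``every ticket has a cheaper one'' has only infinite models. We have not extended the bounded lookback criterion of~\cite{GMW26}. Finally, the procedure has not been implemented, and a practical version would have to generate shapes on demand.

\appendix

\section{Narrow Constraints}

\begin{proof}[Proof of Lem.~\ref{lem:narrow}]
(1) We use the rank argument known from the skew two families theorem~\cite{Fra82}. Fix a split and a matching of size $m$. Since LRA is complete, we may take the matching in $\mathbb Q$. Write the disequalities as $f_r(\bar u)\neq g_r(\bar v)$ for $1\leq r\leq d$. If there is an inequality, write it as $f_0(\bar u)<g_0(\bar v)$ or $f_0(\bar u)\leq g_0(\bar v)$, and order the matching so that $f_0(\bar d_1)\leq\dots\leq f_0(\bar d_m)$. For $i<j$ the inequality holds at $(\bar d_j,\bar e_j)$, hence at $(\bar d_i,\bar e_j)$. So some disequality fails at $(\bar d_i,\bar e_j)$. The matrix with entries $\prod_{r=1}^d(f_r(\bar d_i)-g_r(\bar e_j))$ is therefore triangular with nonzero diagonal, and has rank $m$. Expanding the product writes it as a sum of $2^d$ matrices of rank at most one, so $m\leq2^d$.

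(2) Let $\rho$ be $k$-narrow. Unused variables do not create matchings, so we may count $u,u'$ among its variables. Fix a split and a matching for $\rho\wedge u\neq u'$. If $u$ and $u'$ are on the same side, it is also a matching for $\rho$. Otherwise let $a_i$ and $b_j$ be the values of these two variables in $\bar d_i$ and $\bar e_j$, so that $a_i\neq b_i$. Colour each pair $i<j$ by the truth values of $a_i=b_j$ and $a_j=b_i$. If the matching is large enough, Ramsey's theorem gives a homogeneous set of $\max(3,k+1)$ indices. Take $i<j<l$ in it. If the first equality holds throughout this set, then $a_j=b_l=a_i=b_j$. If the second does, then $a_j=b_i=a_l=b_j$. Both contradict $a_j\neq b_j$. So the disequality holds for all pairs from the set, which is then a matching for $\rho$ of size greater than $k$. This is a contradiction.

(3) Take a minimal subset $\{\bar d_1,\dots,\bar d_m\}$ with the same cover. By minimality, each $\bar d_i$ covers some $\bar e_i$ that no other member covers. This is a matching, so $m\leq k$. If $m=0$, take any singleton instead.
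\end{proof}

\section{Monitoring Approach}

\begin{proof}[Proof of Lem.~\ref{lem:label}]
Choose $D_0\models\TT^*$ extending $N_0$. Quantifiers range over DB sorts only, so enlarging the data part does not change the truth of local formulas. Label each $q(\bar b)$ by its truth value in $N$. Then $\Vdash$ agrees with truth in $N$.

A \emph{match} of a piece $(I,h)$ is a total map $H\supseteq h$ from $\var(I)$ to $N_{db}$ that satisfies the tests in $I$. If the piece has no match, let $L(I,h)$ be empty. Otherwise let it be a list of $k$ tuples of fresh constants. The instances of (C1)--(C4) now become first-order sentences in these constants, with parameters from $D_0$. By compactness, applied together with the elementary diagram of $D_0$, it suffices to satisfy any finitely many of them in $D_0$.

Finitely many instances mention finitely many pieces. Choose a finite set $F\subseteq N_{db}$ that contains, for each of these pieces $(I,h)$, the range of $h$ and the range of one match, if there is any. Put
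\[
S(I,h)=\{\val_I(H)\mid H\text{ is a match of }(I,h)\text{ with range in }F\}.
\]
This set is finite, and it is empty exactly if $L(I,h)$ is. By Lem.~\ref{lem:narrow}(3), repeating entries if necessary, we can interpret the constants so that $L(I,h)\subseteq S(I,h)$ and both have the same cover. We check the chosen instances.
\begin{compactenum}[(C1)]
\item The map $h$ is itself a match with range in $F$, so $\val_I(h)\in S(I,h)$.
\item We have $S(I,h)\subseteq S(I,h')$.
\item Matches of $(I_1,h_1)$ and $(I_2,h_2)$ agree on their common variables, because $h$ fixes these. Their union is a match of $(I,h)$. Hence $S(I_1,h_1)\times S(I_2,h_2)\subseteq S(I,h)$.
\item An entry of $L(I,h)$ comes from a match of all items. If the entry satisfies $\rho$, then $N\models q(\bar b)$.\qedhere
\end{compactenum}
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:glue}]
Elements common to two databases belong to all databases on the path between them. So any two databases agree on their intersection, the union $N$ is well defined, and each $B_\nu$ is an induced subdatabase. This proves the second claim for atoms. It remains to show, for $\bar b$ in $B_\nu$, that $N\models q(\bar b)$ iff $q(\bar b)$ is labelled true at $\nu$. We use induction on the nesting depth of $q$. By the induction hypothesis, the claim holds at all nodes for the tests of $q$.

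If $q(\bar b)$ is labelled true, it has a witness at some node. The tests hold in $N$ under this witness, so $N\models q(\bar b)$.

Conversely, let $H$ satisfy the body of $q$ in $N$, with $H(\bar x)=\bar b$ in $B_{\nu_0}$. For each item there is a node that contains the values of all its variables. This is clear for a reading. For a test it follows from the guard, since each relational fact of $N$ comes from one node, and each $B_\nu$ contains the constants and is closed under foreign keys. \emph{Place} each item at such a node. Consider the finite subtree spanned by these nodes and $\nu_0$, with root $\nu_0$. Let $I_\nu$ be the set of items placed at or below $\nu$.

For a set $I$ of items, let $h_{\nu,I}$ be the restriction of $H$ to $\{z\in\var(I)\mid H(z)\in B_\nu\}$. Writing $L_\nu$ for the lists at $\nu$, say that $I$ is \emph{recorded at $\nu$} if
\[
\cov_I(\{\val_I(H)\})\subseteq\cov_I\big(L_\nu(I,h_{\nu,I})\big).
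\]
We show from the leaves upwards that $I_\nu$ is recorded at $\nu$.
\begin{compactitem}
\item The set of items placed at $\nu$ itself is recorded at $\nu$, by (C1) and the claim for tests.
\item Let $\nu'$ be a child of $\nu$, so that $I=I_{\nu'}$ is recorded at $\nu'$. Each $z\in\var(I)$ has its value at some node at or below $\nu'$. If also $H(z)\in B_\nu$, then $H(z)\in B_{\nu'}$ by connectedness. Thus $h_{\nu,I}\subseteq h_{\nu',I}$, and the range of $h_{\nu,I}$ lies in both databases. Apply (C2) at $\nu'$. Since $L_{\nu'}(I,h_{\nu,I})=L_\nu(I,h_{\nu,I})$, the set $I$ is recorded at $\nu$.
\item The sets just considered partition $I_\nu$. A variable that occurs in two of them has its value in $B_\nu$, again by connectedness. So we can join them one at a time using~\eqref{eq:exchange} and (C3), and $I_\nu$ is recorded at $\nu$.
\end{compactitem}
Hence the set $I$ of all items is recorded at $\nu_0$. The tuple $\val_I(H)$ satisfies $\rho$, so its cover contains the empty tuple. The map $\bar x\mapsto\bar b$ is a restriction of $h_{\nu_0,I}$. By (C2), some entry of $L_{\nu_0}(I,\bar x\mapsto\bar b)$ therefore satisfies $\rho$. By (C4), $q(\bar b)$ is labelled true at $\nu_0$.
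\end{proof}

\section{Complexity and Undecidability}

\begin{proof}[Proof of Thm.~\ref{thm:complexity}]
Negating $\psi$ exchanges $\CV$ and $\CS$, so it suffices to treat $\CV$.

\emph{Upper bounds.} Let $K$ be the total size of the schema, $\Gamma$, $\psi$ and the binary representation of $k$. By acyclicity, a DB term is determined by its innermost symbol and the set of foreign keys that it uses. A small shape thus has $2^{O(K)}$ elements, and hence $2^{O(K^2)}$ possible facts, labels and variables. Call the order type of a tuple together with the numerals of $\psi$ and $\Gamma$ simply its \emph{type}. There are doubly exponentially many small shapes, and doubly exponentially many types over the variables of one or two of them.

We represent each component of $E^j$ and $R^j$ by the set of types that satisfy it. Connectives and quantifiers, including those in $\m{Coh}_s$, are evaluated by enumerating types. One round of either iteration then takes doubly exponential time. Every round but the last changes, monotonically, an entry in a table of doubly exponential size. So $\m{Good}$ and $\m{Reach}_P$ are computed in time doubly exponential in $K$.

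Instead of computing $\chi$, we evaluate $\m{Ext}_P$ directly in $\mathbb Q$. Guess a shape $s$ on $M_{db}$ and the type of its list variables together with the attribute values of $M$. The guess has size $(2\|\tau\|)^{O(K)}$, where $\|\tau\|$ is the size of the trace including its database. Check that $s$ is a root, and compute $p_s$. Each coherence condition, each further conjunct of $\m{Sup}(\m{Good})_s$, and the formula $\m{Back}_P$ in~\eqref{eq:ext} involve only one small subdatabase of $s$. Each can therefore be evaluated from the tables. Deciding $\tau\models\psi$ takes time $(2\|\tau\|)^{O(K)}$. For fixed $K$ this is an NP algorithm. In general, trying all guesses takes doubly exponential time.

\emph{\textsc{2ExpTime}-hardness.} Satisfiability of relational sentences in the guarded fragment is \textsc{2ExpTime}-hard~\cite{Gra99}. Given such a sentence $\theta$, relativize its quantifiers to a new unary relation $A$, obtaining $\theta^A$. A guarded existential quantifier is a query with one test and constraint $\top$, so $\psi=(\exists x.A(x))\wedge\theta^A$ is in \GN. Let $M_{db}$ have one element and empty relations, so that $\psi$ is violated. If $\theta$ has a model, add it disjointly to $M_{db}$ as the interpretation of $A$; this gives an extension that satisfies $\psi$. Conversely, in any such extension $A$ induces a model of $\theta$. So the state is $\CV$ iff $\theta$ is satisfiable.

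\emph{NP-hardness.} Take a sort of vertices with a relation $\mathit{Edge}$, a second sort, and relations $C_1,C_2,C_3$ between the two sorts. With $c_i(x):=\exists y.C_i(x,y)$, let
\[
\psi:=\neg\exists x.\Big(x=x\wedge\bigwedge_i\neg c_i(x)\Big)\ \wedge\ \neg\exists x\,x'.\Big(\mathit{Edge}(x,x')\wedge\bigvee_i\big(c_i(x)\wedge c_i(x')\big)\Big).
\]
Given a nonempty graph, let $M_{db}$ consist of the graph and one element of the second sort, with all $C_i$ empty. Then $\psi$ is violated. An extension that satisfies $\psi$ yields a 3-colouring of the graph. Conversely, given a 3-colouring, add one element $y$ and the facts $C_i(x,y)$ for all vertices $x$ of colour $i$. So the state is $\CV$ iff the graph is 3-colourable.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:frontier}]
If all members of $\Omega$ are narrow, Cor.~\ref{cor:solvable} applies. Otherwise some $\rho\in\Omega$ has matchings of every size for one split $(\bar u;\bar v)$. By compactness, some $D\models\TT_0$ contains an infinite matching $\bar c_i=(\bar d_i,\bar e_i)$, $i\in\mathbb N$. The $\bar c_i$ are pairwise distinct. In setting (ii) we may take $D=\mathbb Q$, since the countably many values have an order embedding into $\mathbb Q$ that fixes the numerals of $\rho$. We reduce from the halting problem for deterministic two-counter machines started with zero counters, which is undecidable~\cite{Min67}. We take $\Gamma=\emptyset$.

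\emph{A successor relation.} Take a DB sort with two tuples of attributes, $\src=(\src^u,\src^v)$ and $\tgt=(\tgt^u,\tgt^v)$, each with the sorts of $(\bar u,\bar v)$. Let $\m{Inj}$ be the conjunction, over all positions $j$, of
\begin{align*}
&\neg\exists y\,y'.\ \rho(\src^u(y),\src^v(y'))\wedge\tgt_j(y)\neq\tgt_j(y'),\\
&\neg\exists y\,y'.\ \rho(\tgt^u(y),\tgt^v(y'))\wedge\src_j(y)\neq\src_j(y').
\end{align*}
With the guards $y=y$ and $y'=y'$, these are negated queries with constraints in $\Omega$. Put
\[
\nxt(\bar r,\bar r',e):=\m{Inj}\wedge\src(e)=\bar r\wedge\tgt(e)=\bar r'\wedge\rho(\bar r)\wedge\rho(\bar r').
\]
In every model, the relation $\exists e.\nxt(\bar r,\bar r',e)$ is a partial injection $g$. Indeed, suppose that $\m{Inj}$ holds and that $\src(e)=\src(e')$ satisfies $\rho$. Then $\rho(\src^u(e),\src^v(e'))$ holds, so $\tgt(e)=\tgt(e')$. Injectivity is symmetric.

\emph{The simulation.} Use a second DB sort with a constant for each location of the machine, and a variable $\mathit{pc}$ of this sort. The other variables are $e$ and the data tuples $\bar z,\bar r_1,\bar r_2$. The operations on counter $i$ are expressed as follows:
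\[
\begin{array}{ll}
\text{increment:} & \nxt(\prev{\bar r_i},\bar r_i,e)\wedge\bar r_i\neq\bar z,\\
\text{decrement of a nonzero counter:} & \prev{\bar r_i}\neq\bar z\wedge\nxt(\bar r_i,\prev{\bar r_i},e),\\
\text{successful zero test:} & \prev{\bar r_i}=\bar z\wedge\bar r_i=\bar z.
\end{array}
\]
Let $\m{Step}$ be the disjunction of these formulas over all transitions of the machine. Each disjunct also specifies $\prev{\mathit{pc}}$ and $\mathit{pc}$, and keeps $\bar z$ and the other counter unchanged. Put
\[
\psi:=(\mathit{pc}=\mathit{start})\wedge(\bar r_1=\bar z)\wedge(\bar r_2=\bar z)\wedge\wX\G\,\m{Step}\wedge\F(\mathit{pc}=\mathit{halt}),
\]
where $\mathit{start}$ and $\mathit{halt}$ are different locations. Let $M$ have data part $D$, distinct elements for the locations, and one record $y_0$ with $\src(y_0)=\bar c_0$ and $\tgt(y_0)=\bar c_1$. Let $\tau$ have one instant, with $\mathit{pc}=\mathit{start}$, $e=y_0$ and $\bar z=\bar r_1=\bar r_2=\bar c_0$. Then $\tau\not\models\psi$. The data values in $\tau$ do not depend on the machine. They are rationals in setting (ii), and have a finitely described quantifier-free type in setting (i). So the reduction is effective.

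If the machine halts, add records $y_i$ with $\src(y_i)=\bar c_i$ and $\tgt(y_i)=\bar c_{i+1}$ for all $i\geq1$. Since the $\bar c_i$ form a matching, $\m{Inj}$ holds. Representing the counter value $t$ by $\bar c_t$ gives an extension that satisfies $\psi$.

Conversely, consider an extension that satisfies $\psi$. By induction on the instants, it follows the run of the machine with this invariant: if counter $i$ has value $t$, then $\bar r_i=g^t(\bar z)$, and $g^j(\bar z)\neq\bar z$ for $1\leq j\leq t$. The invariant makes the tests for zero correct. Increments preserve it because $g$ is a function and they check $\bar r_i\neq\bar z$. Decrements preserve it because $g$ is injective. Hence the machine halts. So the state is $\CV$ if the machine halts, and $\PV$ otherwise.
\end{proof}

\end{document}
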